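\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\St}{\mathrm{St}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Gaussian distributions on normal homogeneous spaces: Log-concavity and Applications}
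\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stiefel manifolds, Grassmannians, flag manifolds and rotation groups, with their standard metrics, are normal homogeneous spaces. A Gaussian distribution on such a space is easy to define, but outside the symmetric case it is hard to simulate or analyze, because the distance and the cut locus are not explicit. We prove that on every normal homogeneous space the Riemannian volume, written in normal coordinates up to the cut locus, is a log-concave measure. Its density $J$ satisfies $-\nabla^2\log J\succeq\frac13\Ric$, and the constant is sharp. It follows that the Gaussian distribution of any scale $\sigma$, with no restriction on its support, is a $1$-Lipschitz image of a Euclidean Gaussian of variance at most $\sigma^2$. It therefore satisfies the Gaussian isoperimetric and log-Sobolev inequalities with dimension-free constants. It can also be sampled, and its normalizing factor estimated, with polynomially many evaluations of the distance. On tall Stiefel manifolds we sample it at every scale without evaluating any distance. Finally, we give an explicit scale beyond which the inductive Fr\'echet mean estimator loses the $\sqrt N$ rate of the maximum likelihood estimator.
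\end{abstract}

\section{Introduction}\label{intro}

Orthonormal frames, subspaces, flags and rotations are common forms of data in computer vision, signal processing and medical imaging \cite{CV,Chikuse,EAS}. Each of these sample spaces is a quotient $\cM=G/H$ of a compact Lie group and inherits a metric from a bi-invariant metric on $G$. Such a quotient is called a {\it normal homogeneous space}. A basic model for data on $\cM$ is the Gaussian distribution $\cN(\bar x,\sigma)$, whose density with respect to the Riemannian volume is
\begin{equation}\label{gauss}
\frac1{C(\sigma)}\exp\Big(-\frac{d^2(x,\bar x)}{2\sigma^2}\Big).
\end{equation}
This is the isotropic case of Pennec's normal law \cite{Pennec}. Its theory on symmetric spaces was developed in \cite{SHBV,Said,Chen}. Chakraborty and Vemuri \cite{CV} took it to homogeneous spaces. They showed that $C(\sigma)$ does not depend on $\bar x$, so that the maximum likelihood estimate (MLE) of $\bar x$ is the sample Fr\'echet mean (FM). They also proposed a sampler and an inductive FM estimator on the Stiefel manifold $\St(p,n)$. For recent modeling work on homogeneous spaces see \cite{CTHZS}.

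The Euclidean Gaussian is useful because it can be simulated, it can be normalized, and it concentrates with constants that do not depend on the dimension. On a symmetric space these matters can be studied through explicit polar coordinates. On other homogeneous spaces there is usually no formula for the distance; see \cite{MAM} for the Stiefel manifold. The sampler in \cite[Section 3.1]{CV} returns the image of a horizontal tangent vector. Its output thus lies in a set of dimension at most $p(n-p)$, and for $p\ge2$ it cannot have the density \eqref{gauss}.

General samplers on manifolds, such as those in \cite{GV,GBM}, converge at rates governed by a log-Sobolev constant, which has to be supplied. The two standard ways of bounding it do not serve here. The Bakry--\'Emery criterion needs a lower bound on the Hessian of $d^2(\cdot,\bar x)$, and there is none at the cut locus \cite{CMS}. Comparison with the uniform distribution loses a factor $\exp(\mathrm{diam}(\cM)^2/2\sigma^2)$.

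In this work we show that the obstruction disappears in normal coordinates. There the whole distribution \eqref{gauss} is strongly log-concave, on every normal homogeneous space and for every $\sigma$.

\subsection{Key Contributions}

Our results are the following. (i) The volume of a normal homogeneous space is log-concave in normal coordinates, with the sharp modulus $\frac13\Ric$ (Theorem \ref{main}). (ii) If $\Ric\succeq\kappa I$ with $\kappa\ge0$, then $\cN(\bar x,\sigma)$ is a $1$-Lipschitz image of a Euclidean Gaussian of variance $(\sigma^{-2}+\kappa/3)^{-1}$ (Theorem \ref{contraction}). (iii) Sampling and estimating $C(\sigma)$ reduce in polynomial time to evaluating the distance (Theorem \ref{sampler}). On $\St(p,n)$ no distance is needed once $n+\sigma^{-2}$ exceeds a constant multiple of $p$ (Theorem \ref{stiefel}). (iv) The inductive FM estimator is not $\sqrt N$-consistent if $\sigma^2\Ric$ has an eigenvalue at least $3$ (Theorem \ref{slow}).

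For compact symmetric spaces, (i) can be deduced from the classical product formula for the volume density. No such formula is available in general. Statement (i) has two parts: the domain of normal coordinates is convex, and the density on it is log-concave. The first part is known. Terng and Thorbergsson \cite{TT} realized a compact Lie group as the base of a Riemannian submersion from a Hilbert space, and the convexity follows from the results that Lebedeva, Petrunin and Zolotov \cite{LPZ} built on this construction. We include a short proof because we need the inequality behind it. To our knowledge the second part is new. Its proof uses the classical idea that a Jacobian is the determinant of a second variation \cite{GY}. We take that variation in the group, where it is an {\it affine} function of the initial velocity. Time reversal then yields the sharp constant.

Section \ref{background} collects the background. Section \ref{gaussian} proves log-concavity and applies it to concentration, sampling and the MLE. Section \ref{inductive} treats the inductive estimator, Section \ref{applications} treats the Stiefel manifold, and Section \ref{conclusions} concludes.

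\section{Mathematical Background: Normal homogeneous spaces and log-concave measures}\label{background}

The geometric facts in this section are standard; see \cite{CE}. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

\begin{definition}
Let $G$ be a compact connected Lie group with a bi-invariant metric, and let $H$ be a closed subgroup. The quotient $\cM=G/H$, with the metric that makes $G\to\cM$ a Riemannian submersion, is a normal homogeneous space.
\end{definition}

Throughout, $m=\dim\cM\ge1$ and $o=eH$. Let $\fg=\fh+\fp$ be the orthogonal decomposition of the Lie algebra, and identify $T_o\cM$ with $\fp$. Let $P$ and $P^\perp$ be the orthogonal projections onto $\fp$ and $\fh$. For $v\in\fp$ the operator $a=\ad_v$ is skew-symmetric. Since $\langle[v,y],z\rangle=\langle v,[y,z]\rangle=0$ for $y,z\in\fh$, we have
\begin{equation}\label{hh}
P^\perp aP^\perp=0 .
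\end{equation}
The Ricci curvature, which we also regard as a symmetric operator on $\fp$, is
\begin{equation}\label{ric}
\Ric(v,v)=\tfrac14\|PaP\|_F^2+\|P^\perp aP\|_F^2\ \ge\ \tfrac14\|a\|_F^2 .
\end{equation}

{\bf Normal coordinates:} The Riemannian exponential at $o$ is $\Exp v=e^vH$. After translation by $e^{-v}$, its differential at $v$ is the restriction to $\fp$ of $P\varphi(a)$, where
\[
\varphi(z)=\frac{1-e^{-z}}z=\int_0^1e^{-sz}\,ds .
\]
As $\varphi(a)$ is an average of orthogonal maps, $\Exp:\fp\to\cM$ is $1$-Lipschitz. Put
\begin{equation}\label{JD}
J(v)=\det\big(P\varphi(\ad_v)|_{\fp}\big),\qquad
D=\{v\in\fp: d(o,\Exp v)=|v|\}.
\end{equation}
The set $D$ is compact and its boundary is null. The map $\Exp$ is a diffeomorphism from the interior $D^\circ$ onto the complement of the cut locus of $o$, which has full measure. We denote the inverse by $\Log_o$. Thus $J>0$ on $D^\circ$, and $\Exp$ carries the measure $1_D(v)J(v)\,dv$ to the Riemannian volume.

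\medskip
{\bf Geometry of the Stiefel manifold:} For $1\le p<n$, let $\St(p,n)=\{X\in\R^{n\times p}:X^TX=I_p\}=SO(n)/SO(n-p)$, with origin $O=[I_p\ 0]^T$. The inner product $\frac12\tr(u^Tw)$ on $\mathfrak{so}(n)$ induces the {\it canonical metric} $|\xi|^2=\|\xi\|_F^2-\frac12\|X^T\xi\|_F^2$ on $T_X\St(p,n)$ \cite{EAS}. The elements of $\fp$ are
\[
v=(A,B)=\begin{bmatrix}A&-B^T\\B&0\end{bmatrix},\qquad A^T=-A,\qquad |v|^2=\tfrac12\|A\|_F^2+\|B\|_F^2 .
\]
The Killing form of $\mathfrak{so}(n)$ gives $\|\ad_v\|_F^2=2(n-2)|v|^2$. By \eqref{ric},
\begin{equation}\label{ricst}
\Ric\succeq\tfrac{n-2}2\,I .
\end{equation}
Both this quotient structure and the {\it embedded metric} $\|\xi\|_F^2$ appear in \cite{CV}. The two metrics differ when $p\ge2$. We use the canonical one except in Section \ref{embedded}.

\medskip
{\bf Log-concave measures:} We use two published results.

\begin{proposition}[Caffarelli \cite{Caf}; see also \cite{FGP}]\label{caf}
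Let a probability measure on $\R^m$ have density proportional to $\exp(-|v|^2/2\tau^2-W(v))$, where $W:\R^m\to\R\cup\{+\infty\}$ is convex. Then it is the image of $N(0,\tau^2I)$ under a $1$-Lipschitz map.
\end{proposition}

\begin{proposition}[Lov\'asz and Vempala \cite{LV1,LV2}]\label{lv}
Let $f:\R^m\to[0,1]$ be log-concave and given by an evaluation oracle. Suppose we are given concentric balls of radii $r<R$ and a number $L$ such that $f\ge e^{-L}$ on the smaller ball and $f=0$ outside the larger one. Then one can sample from $f/\int f$ to total variation error $\varepsilon$, with a number of oracle calls and arithmetic operations polynomial in $m$, $L$, $\log(R/r)$ and $\log(1/\varepsilon)$. With $1/\varepsilon$ in place of $\log(1/\varepsilon)$, one can estimate $\int f$ within a factor $1\pm\varepsilon$ with probability at least $3/4$.
\end{proposition}

All running times below refer to exact real arithmetic, with matrix exponentials counted among the basic operations.

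\section{Gaussian distribution on normal homogeneous spaces}\label{gaussian}

By homogeneity we may take $\bar x=o$. If $X\sim\cN(o,\sigma)$, then $V=\Log_oX$ has density $f_\sigma/C(\sigma)$ on $\fp$, where
\begin{equation}\label{fsigma}
f_\sigma(v)=1_D(v)\,J(v)\,e^{-|v|^2/2\sigma^2}.
\end{equation}
Our main result describes the first two factors.

\begin{theorem}\label{main}
On every normal homogeneous space, $D$ is a centrally symmetric convex body, and
\[
v\longmapsto\log J(v)+\tfrac16\Ric(v,v)
\]
is even and concave on $D^\circ$. In particular $1_DJ$ is log-concave, and $-\nabla^2\log J\succeq\frac13\Ric$ on $D^\circ$.
\end{theorem}

The proof writes $J$ as a limit of determinants of symmetric matrices that depend affinely on $v$ and are positive definite on $D^\circ$. We begin with the domain (compare \cite{TT,LPZ}).

\begin{proposition}\label{domain}
A vector $v\in\fp$ belongs to $D$ if and only if
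\begin{equation}\label{excess}
\int_0^1|k'|^2\,dt+2\Big\langle v,\int_0^1k'k^{-1}\,dt\Big\rangle\ge0
\end{equation}
for every piecewise $C^1$ path $k$ in $G$ with $k(0)=e$ and $k(1)\in H$. The set $D$ is convex and $D=-D$.
\end{proposition}
\begin{proof}
The number $d^2(o,\Exp v)$ is the least energy of a path in $G$ from $e$ to the coset $e^vH$. These paths are exactly the paths $e^{tv}k(t)$ with $k$ as in the statement. By bi-invariance, the energy of such a path is $\int_0^1|v+k'k^{-1}|^2dt$. This equals $|v|^2$ plus the left side of \eqref{excess}, which proves the equivalence. Each condition \eqref{excess} is affine in $v$, so $D$ is convex. Finally, $d(o,e^{-v}o)=d(e^vo,o)$.
\end{proof}

Fix an integer $q\ge2$. Let $T$ be the skew-symmetric $q\times q$ matrix with entries $T_{ij}=\operatorname{sgn}(i-j)/(2q)$, and let $\iota=q^{-1/2}(1,\dots,1)^T$. Inside $\fg^q=\R^q\otimes\fg$ consider the subspace
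\[
E_q=\Big\{(u_1,\dots,u_q):\sum_iu_i\in\fh\Big\}=(\iota\otimes\fp)^\perp .
\]
For an operator $Z$ and a subspace $E$, write $Z_E$ for the compression of $Z$ to $E$, that is, $Z|_E$ followed by orthogonal projection onto $E$. Define
\[
K_q(v)=(T\otimes\ad_v)_{E_q}.
\]
Both factors are skew-symmetric, so $K_q(v)$ is symmetric. It is linear in $v$. The reversal $U(u_1,\dots,u_q)=(u_q,\dots,u_1)$ preserves $E_q$ and changes the sign of $T$. Hence
\begin{equation}\label{reversal}
UK_q(v)U^{-1}=-K_q(v).
\end{equation}

\begin{proposition}\label{positive}
$I+K_q(v)\succeq0$ for $v\in D$, and $I+K_q(v)\succ0$ for $v\in D^\circ$.
\end{proposition}
\begin{proof}
Let $v\in D$ and $u\in E_q$. Let $Y:[0,1]\to\fg$ be the continuous path with $Y(0)=0$ and $Y'=u_i$ on $(\frac{i-1}q,\frac iq)$. Then $Y(1)\in\fh$, so $k=e^{\epsilon Y}$ is admissible in \eqref{excess}. We have
\[
k'k^{-1}=\epsilon Y'+\tfrac12\epsilon^2[Y,Y']+O(\epsilon^3),\qquad\langle v,Y(1)\rangle=0 .
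\]
Divide \eqref{excess} by $\epsilon^2$ and let $\epsilon\to0$. With $a=\ad_v$, and using $\langle au_i,u_i\rangle=0$, we get
\begin{align*}
0\le\int_0^1\big(|Y'|^2+\langle aY,Y'\rangle\big)dt
&=\frac1q\sum_i|u_i|^2+\frac1{q^2}\sum_{j<i}\langle au_j,u_i\rangle\\
&=\frac1q\big\langle(I+T\otimes a)u,u\big\rangle .
\end{align*}
This is the first claim. If $v\in D^\circ$, then $v=tw$ with $w\in D$ and $0<t<1$. So $I+K_q(v)=(1-t)I+t(I+K_q(w))\succ0$.
\end{proof}

\begin{proposition}\label{limits}
For every $v\in\fp$,
\[
\lim_{q\to\infty}\det\big(I+K_q(v)\big)=J(v),\qquad
\lim_{q\to\infty}\tr K_q(v)^2=\tfrac13\Ric(v,v).
\]
\end{proposition}
\begin{proof}
For complex $z$ put $\alpha=1+z/(2q)$ and $\beta=1-z/(2q)$, and define the polynomials
\[
c_q(z)=\tfrac12(\alpha^q+\beta^q),\qquad s_q(z)=(\alpha^q-\beta^q)/z .
\]
For small $z$, the function
\[
t\longmapsto\det(I+zT+t\,\iota\iota^T)=\det(I+zT)\big(1+t\,\iota^T(I+zT)^{-1}\iota\big)
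\]
is affine. At $t=z/2$ and $t=-z/2$ the matrix is triangular, with determinants $\alpha^q$ and $\beta^q$. Therefore
\[
\det(I+zT)=c_q(z),\qquad\iota^T(I+zT)^{-1}\iota=s_q(z)/c_q(z).
\]
Let $v$ be small, $a=\ad_v$ and $Z=I+T\otimes a$. Diagonalizing $a$ over the complex numbers shows that $\det Z=\det c_q(a)$, and that the compression of $Z^{-1}$ to $\iota\otimes\fg$ is $s_q(a)c_q(a)^{-1}$. Jacobi's identity for complementary minors states that $\det Z_E=\det Z\cdot\det(Z^{-1})_{E^\perp}$. It gives
\begin{align*}
\det\big(I+K_q(v)\big)&=\det c_q(a)\cdot\det\big(Ps_q(a)c_q(a)^{-1}+P^\perp\big)\\
&=\det\big(Ps_q(a)+P^\perp c_q(a)\big).
\end{align*}
The first and last expressions are polynomials in $v$, so they agree for all $v$.

As $q\to\infty$, we have $s_q(z)\to e^{z/2}\varphi(z)$ and $c_q(z)\to e^{z/2}(1-\frac12z\varphi(z))$. Since $\det e^{a/2}=1$, the determinants converge to the determinant of
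\[
P\varphi(a)+P^\perp-\tfrac12P^\perp a\,\varphi(a)
=\big(I-\tfrac12P^\perp aP\big)\big(P\varphi(a)+P^\perp\big).
\]
The factorization uses $P^\perp a=P^\perp aP$, which is \eqref{hh}. The first factor is unipotent, and the second has determinant $J(v)$. This proves the first limit.

For the second, let $\Pi=\iota\iota^T\otimes P$ be the projection onto $E_q^\perp$. As $\iota^TT\iota=0$, we have $\Pi(T\otimes a)\Pi=0$. Hence
\[
\tr K_q(v)^2=\|T\otimes a\|_F^2-2\|(T\otimes a)\Pi\|_F^2
=\|T\|_F^2\|a\|_F^2-2|T\iota|^2\|aP\|_F^2 .
\]
Here $\|T\|_F^2=(q-1)/(4q)$ and $|T\iota|^2=(q^2-1)/(12q^2)$. Put $x=\|PaP\|_F^2$ and $y=\|P^\perp aP\|_F^2$. Then $\|aP\|_F^2=x+y$, and $\|a\|_F^2=x+2y$ by \eqref{hh}. The limit is $\frac14(x+2y)-\frac16(x+y)=\frac13(\frac x4+y)$, as required by \eqref{ric}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{domain} gives the statement about $D$. By Proposition \ref{positive} and \eqref{reversal}, for $v\in D^\circ$ the eigenvalues $\lambda_i$ of $K_q(v)$ lie in $(-1,1)$, and
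\begin{equation}\label{even}
\ell_q(v):=\log\det(I+K_q(v))=\tfrac12\log\det(I+K_q(v))+\tfrac12\log\det(I-K_q(v)).
\end{equation}
In particular $\ell_q$ is even. Fix $w\in\fp$, and let $k_{ij}$ be the entries of $K_q(w)$ in an orthonormal eigenbasis of $K_q(v)$. Differentiating \eqref{even} twice gives
\[
-\partial_w^2\ell_q(v)=\sum_{i,j}\frac{k_{ij}^2}2\left[\frac1{(1+\lambda_i)(1+\lambda_j)}+\frac1{(1-\lambda_i)(1-\lambda_j)}\right].
\]
The two fractions in the bracket are positive and their product is at least $1$, so their sum is at least $2$. Thus $-\partial_w^2\ell_q(v)\ge\tr K_q(w)^2$. This says that $\ell_q(v)+\frac12\tr K_q(v)^2$ is concave on $D^\circ$. By Proposition \ref{limits} and the positivity of $J$ on $D^\circ$, these even concave functions converge pointwise to $\log J(v)+\frac16\Ric(v,v)$.
\end{proof}

On any Riemannian manifold the volume density has the expansion $1-\frac16\Ric(v,v)+O(|v|^3)$. So the Hessian bound in Theorem \ref{main} is an equality at $v=0$. The same expansion shows that homogeneity alone is not enough: the volume of a Berger sphere with a direction of negative Ricci curvature is not log-concave in normal coordinates.

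By Pr\'ekopa's theorem, Theorem \ref{main} gives a Brunn--Minkowski inequality. For compact sets $F_0,F_1\subset D$ and $0<t<1$,
\[
\vol\Exp\big((1-t)F_0+tF_1\big)\ge(\vol\Exp F_0)^{1-t}(\vol\Exp F_1)^t .
\]
In particular the volume of a geodesic ball is a log-concave function of its radius, also beyond the injectivity radius. The theorem further shows that every density $e^{-\psi(\Log_ox)}$ with $\psi$ convex gives a log-concave law in normal coordinates. This includes the anisotropic normal laws of \cite{Pennec}, Laplace distributions, and uniform distributions on balls. For the Gaussian we obtain the following.

\begin{theorem}\label{contraction}
Let $\cM$ be a normal homogeneous space with $\Ric\succeq\kappa I$, where $\kappa\ge0$. Let $\sigma>0$, $\mu=\cN(\bar x,\sigma)$ and $\tau^{-2}=\sigma^{-2}+\kappa/3$. Then $\mu$ is the image of $N(0,\tau^2I_m)$ under a $1$-Lipschitz map $\R^m\to\cM$. Consequently:
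\begin{enumerate}
\item For every smooth $f$ on $\cM$,
\[
\Var_\mu f\le\tau^2\int|\nabla f|^2d\mu,\qquad \Ent_\mu f^2\le2\tau^2\int|\nabla f|^2d\mu .
\]
\item Let $F$ be a Borel set, $F_r$ its open $r$-neighborhood, and $\Phi$ the standard normal distribution function. Then $\mu(F_r)\ge\Phi\big(\Phi^{-1}(\mu(F))+r/\tau\big)$.
\item If $f$ is $1$-Lipschitz, then $\mu(f\ge\E_\mu f+t)\le e^{-t^2/2\tau^2}$ for $t>0$.
\end{enumerate}
The same statements hold for the law of $V=\Log_{\bar x}X$, where $X\sim\mu$. Moreover,
\begin{equation}\label{cov}
\E V=0,\qquad\Cov V\preceq\Sigma:=\big(\sigma^{-2}I+\tfrac13\Ric\big)^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
By Theorem \ref{main}, $f_\sigma(v)=\exp(-\frac12\langle\Sigma^{-1}v,v\rangle-W(v))$ with $W$ even and convex. As $\Sigma^{-1}\succeq\tau^{-2}I$, Proposition \ref{caf} shows that $V$ is a $1$-Lipschitz image of $N(0,\tau^2I)$. Since $\Exp$ is $1$-Lipschitz, so is $X$. The three listed properties hold for the Euclidean Gaussian \cite{BGL} and pass to its $1$-Lipschitz images. Evenness gives $\E V=0$. Finally, Proposition \ref{caf} applies to $\Sigma^{-1/2}V$ with $\tau=1$. The variance inequality for linear functions of this vector gives \eqref{cov}.
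\end{proof}

One may always take $\kappa=0$ and $\tau=\sigma$. The constants in the first item are asymptotically exact as $\sigma\to0$. To see this, test the variance inequality on a smooth function that equals a normal coordinate near $\bar x$.

\subsection{Sampling algorithm}\label{sampling}

To sample $\cN(g.o,\sigma)$, draw $v$ from the log-concave function $f_\sigma$ in \eqref{fsigma} and return $ge^v.o$. We assume that the Lie bracket is given in orthonormal bases of $\fh$ and $\fp$, so that $J$ can be computed from \eqref{JD}.

\begin{theorem}\label{sampler}
Let $\cM$ be a normal homogeneous space with injectivity radius at least $r_0$ and diameter at most $R$, and let $r=\min(\sigma,r_0/2)$. Then $\cN(\bar x,\sigma)$ can be sampled to total variation error $\varepsilon$ using a number of distance evaluations and other operations that is polynomial in $m$, $\log(R/r)$ and $\log(1/\varepsilon)$. With $1/\varepsilon$ in place of $\log(1/\varepsilon)$, the factor $C(\sigma)$ can be estimated within $1\pm\varepsilon$ with probability at least $3/4$.
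\end{theorem}
\begin{proof}
By Theorem \ref{main}, $f_\sigma$ is even and log-concave, so its maximum is $f_\sigma(0)=1$. It vanishes for $|v|>R$, and its integral is $C(\sigma)$. One evaluation of $f_\sigma$ needs $J(v)$ and one distance, to test whether $v\in D$.

It remains to bound $f_\sigma(v)$ from below for $|v|\le r$. In that case $2v\in D$. The Ricci curvature in the direction of the minimizing geodesic $e^{2tv}.o$, $0\le t\le1$, is constant. The second variation argument of Myers' theorem therefore gives $\Ric(2v,2v)\le(m-1)\pi^2$. By Proposition \ref{positive} and \eqref{reversal}, the eigenvalues of $K_q(v)$ lie in $[-\frac12,\frac12]$. So \eqref{even} gives
\[
\ell_q(v)=\tfrac12\sum_i\log(1-\lambda_i^2)\ge-\tr K_q(v)^2 .
\]
Letting $q\to\infty$ yields $\log J(v)\ge-\frac13\Ric(v,v)\ge-\pi^2m/12$. Hence $f_\sigma(v)\ge e^{-2m}$. Apply Proposition \ref{lv} with $L=2m$.
\end{proof}

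Evaluating the distance is equivalent to evaluating the unnormalized density \eqref{gauss}. So, up to a polynomial factor, sampling and normalizing are never harder than evaluating the likelihood. That cost can be real: on a flat torus it is the closest vector problem. Section \ref{canonical} removes it for a large class of Stiefel manifolds.

\subsection{Maximum likelihood estimation (MLE) of $\bar x$}\label{mle}

Put $S=\sigma^{-2}\Cov V$. The vector $V$ has a density, so by \eqref{cov}
\begin{equation}\label{S}
0\prec S\preceq\big(I+\tfrac13\sigma^2\Ric\big)^{-1}.
\end{equation}
The next proposition is a routine application of likelihood theory. With \eqref{S}, it shows that curvature lowers the Fisher information below its Euclidean value $\sigma^{-2}I$.

\begin{proposition}\label{clt}
The Fisher information for $\bar x$ is $\sigma^{-2}S$. Let $\widehat M_N$ be a measurable choice of FM of $N$ independent samples from $\cN(\bar x,\sigma)$. Then $\sqrt N\Log_{\bar x}\widehat M_N$ converges in law to $N(0,\sigma^2S^{-1})$.
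\end{proposition}
\begin{proof}
Take $\bar x=o$, and let $\rho_w$ be the density of $\cN(\Exp w,\sigma)$. Its normalizing factor does not depend on $w$ \cite{CV}, so $\widehat M_N$ is an MLE. The function $w\mapsto\log\rho_w(z)$ is bounded and Lipschitz, uniformly in $z$. For $z$ off the cut locus of $o$, it is differentiable at $0$ with gradient $\sigma^{-2}\Log_oz$. By dominated convergence, the model is differentiable in quadratic mean at $0$, with information $\sigma^{-4}\Cov V$. For the same reason,
\begin{equation}\label{L1}
\rho_w-\rho_0=\sigma^{-2}\langle\Log_o(\cdot),w\rangle\rho_0+o(|w|)\quad\text{in }L^1(\cM).
\end{equation}
The parameter is the unique mode, so it is identifiable. As $\cM$ is compact, the uniform law of large numbers shows that the MLE is consistent. Under these conditions, and with nonsingular information, the MLE is asymptotically normal with covariance equal to the inverse information \cite[Theorem 5.39]{vdV}.
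\end{proof}

\section{Inductive Fr\'echet mean on normal homogeneous spaces}\label{inductive}

Let $X_1,X_2,\dots$ be independent samples from $\cN(\bar x,\sigma)$. The inductive estimator, called {\it StiFME} on the Stiefel manifold in \cite{CV}, is
\[
M_1=X_1,\qquad M_{k+1}=\Exp_{M_k}\Big(\frac1{k+1}\Log_{M_k}X_{k+1}\Big).
\]
It is almost surely well defined, since cut loci are null sets. It was studied in \cite{CV} for samples confined to a small ball. For the unrestricted Gaussian, \eqref{S} gives an explicit scale beyond which it cannot match the rate of the MLE. The threshold $\frac12$ in the proof is the classical one for stochastic approximation with step $1/k$ \cite{Fabian}.

\begin{theorem}\label{slow}
If $\sigma^2\Ric(u,u)\ge3$ for some unit vector $u$, then $\sqrt N\,d(M_N,\bar x)$ is not bounded in probability. On $\St(p,n)$ this happens whenever $(n-2)\sigma^2\ge6$.
\end{theorem}
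\begin{proof}
Take $\bar x=o$, and write $V_k=\Log_oX_k$ and $w_k=\Log_oM_k$. By \eqref{S}, the matrix $S$ has a unit eigenvector $b$ with eigenvalue $\lambda\in(0,\frac12]$.

For small $w$, let $\xi(w,z)=(d\Exp_w)^{-1}\Log_{\Exp w}z$. It is uniformly bounded. While $M_k$ is near $o$ and $k$ is large,
\[
w_{k+1}=w_k+\frac{\xi(w_k,X_{k+1})}{k+1}+O(k^{-2}).
\]
As $w\to0$, we have
\begin{equation}\label{drift}
\E|\xi(w,X_1)-V_1|^2\to0,\qquad\E\,\xi(w,X_1)=-Sw+o(|w|).
\end{equation}
The first statement follows from dominated convergence. For the second, \eqref{cov} at the point $\Exp w$ gives $\int\xi(w,\cdot)\rho_w=0$. Hence $\E\,\xi(w,X_1)=-\int\xi(w,\cdot)(\rho_w-\rho_0)$, and we use \eqref{L1} and the first statement.

Suppose the theorem fails. Choose $R$ so that the events $\mathcal E_N=\{d(M_N,o)\le R/\sqrt N\}$ all have probability at least $\frac34$. Fix an integer $L\ge2$ and work on $\mathcal E_N$. For $N\le k\le LN$, compare $w_k$ with the linear recursion
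\[
y_N=w_N,\qquad y_{k+1}=y_k+\frac{V_{k+1}-Sy_k}{k+1}.
\]
Over this range $\sum1/(k+1)\le\log L$ and $\sum1/(k+1)^2\le1/N$. Doob's inequality and Gronwall's lemma give $\max_k|y_k|=O_P(N^{-1/2})$.

Fix $R'>R$, and let $\theta$ be the first $k\ge N$ with $d(M_k,o)>R'/\sqrt N$. By \eqref{drift}, for $N\le k<\theta$,
\[
w_{k+1}-y_{k+1}=\Big(I-\frac S{k+1}\Big)(w_k-y_k)+\frac{\eta_{k+1}+o(N^{-1/2})}{k+1}.
\]
Here the $\eta_k$ are martingale differences with conditional second moment $o(1)$, and both error terms are uniform in $k$. The same two inequalities give $\max_{k\le\theta\wedge LN}|w_k-y_k|=o_P(N^{-1/2})$. The bound on $y_k$ does not involve $R'$, so $\limsup_N\PP(\mathcal E_N,\ \theta\le LN)$ tends to $0$ as $R'\to\infty$. It follows that $w_{LN}-y_{LN}=o_P(N^{-1/2})$ on $\mathcal E_N$.

Solving the linear recursion shows that $\langle b,y_{LN}\rangle$ is a deterministic multiple of $\langle b,w_N\rangle$ plus the sum
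\[
\sum_{k=N+1}^{LN}\frac{\langle b,V_k\rangle}k\prod_{j=k+1}^{LN}\Big(1-\frac\lambda j\Big),
\]
which is independent of $M_N$. The product is $(1+o(1))(k/LN)^\lambda$, and the $V_k$ are bounded. So $\sqrt{LN}$ times the sum converges in law to a centered normal variable of variance
\[
\sigma^2\lambda\int_{1/L}^1s^{2\lambda-2}ds\ \ge\ \sigma^2\lambda\log L .
\]
Conditioning on $M_N$, we obtain
\[
\frac12\le\limsup_{N\to\infty}\PP(\mathcal E_N\cap\mathcal E_{LN})\le\frac{2R}{\sqrt{2\pi\sigma^2\lambda\log L}} .
\]
This is false for large $L$. The statement about $\St(p,n)$ follows from \eqref{ricst}.
\end{proof}

\section{Applications to the Stiefel manifold}\label{applications}

\subsection{Sampling without distance evaluations}\label{canonical}

In Theorem \ref{sampler} the distance is used only to test membership in $D$. We now replace $D$ by an explicit convex subset that carries almost all of the mass. For $Q\in O(p)$, the map $X\mapsto\operatorname{diag}(Q,I)XQ^T$ is an isometry fixing $O$. It acts on $\fp$ by $(A,B)\mapsto(QAQ^T,BQ^T)$.

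\begin{proposition}\label{inner}
For all $1\le p<n$, the set $D$ contains
\[
D_0=\Big\{(A,B):\ \frac{\|A\|}\pi+\frac{\|B\|}{1.8}\le1\Big\}.
\]
\end{proposition}
\begin{proof}
Since $D$ is convex, it suffices to treat $(A,0)$ with $\|A\|\le\pi$ and $(0,B)$ with $\|B\|\le1.8$. In each case let $X(t)$, $0\le t\le1$, be a path from $O$ to $\Exp v$. We must show that its energy is at least $|v|^2$.

In the first case, use $O(p)$ to put $A$ in block diagonal normal form. The $j$-th column of $X(t)$ then joins two unit vectors at angle $\theta_j\in[0,\pi]$, where the $\theta_j$ are the singular values of $A$. The energy is at least $\frac12\int\|X'\|_F^2\ge\frac12\sum_j\theta_j^2=|v|^2$.

In the second case, we may assume $B^TB=\operatorname{diag}(b_j^2)$ with $0\le b_j\le1.8$. Then $O^TX(1)=\operatorname{diag}(\cos b_j)$. Define $Q(t)\in SO(p)$ by $Q'=QX^TX'$ and $Q(0)=I$, and put $Z=XQ^T$. Then $Z'=(I-XX^T)X'Q^T$, so
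\[
|X'|^2=\|Z'\|_F^2+\tfrac12\|Q'\|_F^2 .
\]
Write $Q(1)_{jj}=\cos\psi_j$ with $\psi_j\in[0,\pi]$. Then $(O^TZ(1))_{jj}=\cos b_j\cos\psi_j$. The columns of $Z$ and $Q$ move on unit spheres, so the energy is at least
\[
\sum_j\big[\arccos^2(\cos b_j\cos\psi_j)+\tfrac12\psi_j^2\big].
\]
We claim that the $j$-th term is at least $b_j^2$. If $b\le\pi/2$, this follows from $\cos b\cos\psi\le\cos b$. If $\pi/2<b\le1.8$, then $b|\cot b|<\frac12$, and the convexity of $\arccos^2$ on $[-1,1]$ gives
\[
\arccos^2(\cos b\cos\psi)\ge b^2-2b|\cot b|(1-\cos\psi)\ge b^2-\tfrac12\psi^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{stiefel}
Let $\tau^{-2}=\sigma^{-2}+(n-2)/6$, and suppose that $\tau^{-2}\ge10^4p$. Then $\cN(\bar X,\sigma)$ on $\St(p,n)$ can be sampled to total variation error $\varepsilon+2\exp(-\tau^{-2}/250)$ without evaluating any distance. The running time is polynomial in $n$, $\log(2+1/\sigma)$ and $\log(1/\varepsilon)$.
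\end{theorem}
\begin{proof}
The convex body $D_0$ contains the unit ball and lies in the ball of radius $\pi\sqrt p$. The proof of Theorem \ref{sampler}, with $r_0=1$, therefore applies to the explicit log-concave function $1_{D_0}f_\sigma$. It remains to bound the probability that $V=(A,B)$ lies outside $D_0$.

Fix a unit vector $x\in\R^p$. The maps $v\mapsto Ax$ and $v\mapsto Bx$ are linear and $1$-Lipschitz. Applying \eqref{cov} to each coordinate gives
\[
\E|Ax|\le\tau\sqrt p\le0.01,\qquad\E|Bx|\le\tau\sqrt n .
\]
We claim that $\E|Bx|\le1.59$. If $n<10^4p$, then $\tau\sqrt n\le1$ and we are done. Let $n\ge10^4p$, and let $Y$ be uniform on $\St(p,n)$. By invariance under $O(p)$,
\[
p\,\E|Bx|^2=\E\|B\|_F^2\le\E|V|^2\le\E\,d^2(O,Y).
\]
The last step holds because the Gaussian density is a decreasing function of the distance from $O$.

Let $s_j$ be the singular values of $O^TY$. Rotating the principal vectors of $Y$ through the angles $\arcsin s_j\le\pi s_j/2$, in mutually orthogonal planes, gives a frame $Y_1$ with $O^TY_1=0$. The path $O\cos t+Y_1\sin t$, $0\le t\le\pi/2$, has length $\frac\pi2\sqrt p$. Hence $d(O,Y)\le\frac\pi2(\sqrt p+\|O^TY\|_F)$. Since $\E\|O^TY\|_F^2=p^2/n$, we get $\E|Bx|\le\frac\pi2(1+\sqrt{p/n})\le1.59$, as claimed.

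Take a $0.01$-net of the unit sphere of $\R^p$ with at most $201^p$ points. By Theorem \ref{contraction} and \eqref{ricst}, we have $|Ax|\le0.11$ and $|Bx|\le1.69$ at all points of the net, except with probability at most
\[
2\cdot201^p\exp(-\tau^{-2}/200)\le2\exp(-\tau^{-2}/250).
\]
When these bounds hold, $\|A\|\le0.11/0.99$ and $\|B\|\le1.69/0.99$. Then $\|A\|/\pi+\|B\|/1.8<0.99$, so $V\in D_0$.
\end{proof}

The hypothesis covers every $\sigma$ when $n/p$ exceeds an absolute constant, and every $n>p$ when $p\sigma^2\le10^{-4}$. We have not tried to optimize the constants.

\subsection{The embedded metric}\label{embedded}

Theorem \ref{main} does not cover the embedded metric. For $n>2p$, however, its Gaussian is log-concave in a different set of coordinates. Let $d_E$ denote its geodesic distance.

\begin{theorem}\label{euclid}
Let $n\ge2p+1$ and $\sigma>0$, and let $X$ have the Gaussian distribution centered at $O$ for $d_E$. Then $M=O^TX$ has a log-concave density on $\R^{p\times p}$. The law of $X$ can be sampled to total variation error $\varepsilon$ with a number of evaluations of $d_E$ and other operations that is polynomial in $n$, $\log(2+1/\sigma)$ and $\log(1/\varepsilon)$.
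\end{theorem}
\begin{proof}
Harms and Mennucci \cite[Theorem 3]{HM} showed that the inclusion $\St(p,2p)\subset\St(p,n)$ preserves $d_E$ for all $n\ge2p$. Pairs of frames with the same Gram matrix are congruent. Hence $d_E^2(X,Y)=\Psi(X^TY)$, for a function $\Psi$ on $\{\|M\|\le1\}$ that does not depend on $n\ge2p$. Passing through a frame orthogonal to both $X$ and $Y$ shows that $\Psi\le\pi^2p$.

Let $X_0(t)$ and $X_1(t)$ be minimizing geodesics on $[0,1]$, with $X_i(0)^TX_i(1)=M_i$. For $0<s<1$, the path
\[
Z(t)=\begin{bmatrix}\sqrt{1-s}\,X_0(t)\\ \sqrt s\,X_1(t)\end{bmatrix}\in\St(p,2n)
\]
has $Z(0)^TZ(1)=(1-s)M_0+sM_1$ and energy $(1-s)\Psi(M_0)+s\Psi(M_1)$. So $\Psi$ is convex.

The top $p\times p$ block of a uniform frame has density proportional to $\det(I-M^TM)^{(n-2p-1)/2}$ on $\{\|M\|<1\}$ \cite{Chikuse}. Under the Gaussian, the density of $M$ on this set is therefore proportional to
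\[
f(M)=e^{-\Psi(M)/2\sigma^2}\det\begin{bmatrix}I&M\\M^T&I\end{bmatrix}^{(n-2p-1)/2}.
\]
This function is log-concave and at most $1$. Given $M$, the lower block of $X$ has the law of $U(I-M^TM)^{1/2}$, with $U$ uniform on $\St(p,n-p)$. It thus suffices to sample $M$.

Let $r=\frac13\min(\sigma^2,1)$ and suppose $\|M-(1-2r)I\|_F\le r$. Then $\|M\|\le1-r$, and $M=(1-3r)I+3rM'$ with $\|M'\|\le1$. Since $\Psi(I)=0$, convexity gives $\Psi(M)\le\sigma^2\pi^2p$. Hence $f(M)\ge e^{-\pi^2p/2}r^{np/2}$, and Proposition \ref{lv} applies.
\end{proof}

\section{Conclusions}\label{conclusions}

We proved that the volume of every normal homogeneous space is log-concave in normal coordinates, with the sharp modulus $\frac13\Ric$. As a result, the Gaussian distribution on such a space has the dimension-free concentration of a Euclidean Gaussian at every scale, and sampling it is no harder than evaluating its likelihood, up to a polynomial factor. The same inequality bounds the Fisher information and gives a scale beyond which the inductive estimator loses the $\sqrt N$ rate.

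Two limitations remain. On the Stiefel manifold we have removed the distance evaluations only in the range of Theorem \ref{stiefel}. For the embedded metric, our argument does not reach $n\le2p$.

\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. {\it Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{Caf} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. {\it Comm. Math. Phys.} 214 (2000), 547--563.

\bibitem{CV} R. Chakraborty and B. C. Vemuri. Statistics on the (compact) Stiefel manifold: Theory and Applications. arXiv:1708.00045, 2017.

\bibitem{CE} J. Cheeger and D. G. Ebin. {\it Comparison Theorems in Riemannian Geometry}. North-Holland, 1975.

\bibitem{Chen} H. Chen. Riemannian radial distributions on Riemannian symmetric spaces: Optimal rates of convergence for parameter estimation. arXiv:2405.07852, 2024.

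\bibitem{CTHZS} H. Chen, Y. Tan, C. Huang, H. Zhu and Q. Sun. Mixture of geodesic factor analyzers on Riemannian homogeneous spaces. arXiv:2608.06971, 2026.

\bibitem{Chikuse} Y. Chikuse. {\it Statistics on Special Manifolds}. Springer, 2003.

\bibitem{CMS} D. Cordero-Erausquin, R. J. McCann and M. Schmuckenschl\"ager. A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb. {\it Invent. Math.} 146 (2001), 219--257.

\bibitem{EAS} A. Edelman, T. A. Arias and S. T. Smith. The geometry of algorithms with orthogonality constraints. {\it SIAM J. Matrix Anal. Appl.} 20 (1998), 303--353.

\bibitem{Fabian} V. Fabian. On asymptotic normality in stochastic approximation. {\it Ann. Math. Statist.} 39 (1968), 1327--1332.

\bibitem{FGP} M. Fathi, N. Gozlan and M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. {\it Calc. Var. Partial Differential Equations} 59 (2020), article 96.

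\bibitem{GV} K. Gatmiry and S. S. Vempala. Convergence of the Riemannian Langevin algorithm. arXiv:2204.10818, 2022.

\bibitem{GY} I. M. Gel'fand and A. M. Yaglom. Integration in functional spaces and its applications in quantum physics. {\it J. Math. Phys.} 1 (1960), 48--69.

\bibitem{GBM} Y. Guan, K. Balasubramanian and S. Ma. Riemannian proximal sampler for high-accuracy sampling on manifolds. arXiv:2502.07265, 2025.

\bibitem{HM} P. Harms and A. C. G. Mennucci. Geodesics in infinite dimensional Stiefel and Grassmann manifolds. {\it C. R. Math. Acad. Sci. Paris} 350 (2012), 773--776; arXiv:1209.2878.

\bibitem{LPZ} N. Lebedeva, A. Petrunin and V. Zolotov. Bipolar comparison. {\it Geom. Funct. Anal.} 29 (2019), 258--282.

\bibitem{LV1} L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. {\it Proc. 47th IEEE FOCS} (2006), 57--68.

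\bibitem{LV2} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. {\it Random Structures Algorithms} 30 (2007), 307--358.

\bibitem{MAM} S. Mataigne, P.-A. Absil and N. Miolane. Bounds on the geodesic distances on the Stiefel manifold for a family of Riemannian metrics. arXiv:2408.07072, 2024.

\bibitem{Pennec} X. Pennec. Intrinsic statistics on Riemannian manifolds: basic tools for geometric measurements. {\it J. Math. Imaging Vision} 25 (2006), 127--154.

\bibitem{Said} S. Said. Statistical models and probabilistic methods on Riemannian manifolds. arXiv:2101.10855, 2021.

\bibitem{SHBV} S. Said, H. Hajri, L. Bombrun and B. C. Vemuri. Gaussian distributions on Riemannian symmetric spaces: statistical learning with structured covariance matrices. {\it IEEE Trans. Inform. Theory} 64 (2018), 752--772.

\bibitem{TT} C.-L. Terng and G. Thorbergsson. Submanifold geometry in symmetric spaces. {\it J. Differential Geom.} 42 (1995), 665--718.

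\bibitem{vdV} A. W. van der Vaart. {\it Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
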